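# Curing the Paradox of AIC and Improving Its Selection in Linear Regression with Non-normal I.I.D. Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

For two nested correct models, the difference of AIC values has limiting correlation −1 with the difference of Kullback-Leibler information that it estimates. Shibata(1995) found that the usual bootstrap corrections share this paradox, and asked whether another bootstrap estimate escapes it. We answer the question for least squares fits of a linear regression with a fixed number of regressors and i.i.d. errors of unknown distribution and finite variance. All moments refer to limit distributions.

An estimate that is unbiased and positively correlated with its target under all local alternatives exists if and only if the errors are not normal. We also give a bootstrap estimate whose mean squared error is at most $\gamma$ times that of AIC, where $\gamma$ is the efficiency of least squares. No smaller factor is possible.

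The selection itself can be improved. On any list of submodels containing a correct one, a new bootstrap rule, which chooses among the same fits, never has larger risk than AIC. Its risk is strictly smaller whenever the errors are not normal and at least two listed models are correct up to $O(n^{-1/2})$. Thus AIC is locally asymptotically admissible only for normal errors. For nested lists whose dimensions range over an interval of length $q$, the minimax regret has exact order $\gamma\sqrt q$.

Key Words and Phrases: Kullback-Leibler Information, Paradox of AIC, Bootstrap, Admissibility, Adaptive Estimation

## 1 Introduction

An information criterion should tell us which of several fitted models is closest to the distribution $G$ of the observations. In terms of Kullback-Leibler information, the closest fit is the one with the largest target variable
$$T_m=\int\log f(\cdot,\hat\theta_m(y))\,dG, \tag{1.1}$$
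where $\hat\theta_m(y)$ is the maximum likelihood estimate under model $m$. We study the regression
$$y=\mu+\epsilon,\qquad \mu=\alpha\mathbf 1+X\beta,\qquad \beta\in\mathbb R^p, \tag{1.2}$$
whose $n$ errors are independent with a common unknown distribution $F$ of variance $\sigma^2$. A model is a set $m\subset\{1,\dots,p\}$ of $d_m$ regressors. It is fitted by the normal likelihood, with its own intercept and variance. A list $\mathcal M$ of at least two models is given.

Suppose that $m\subset m'$ are both correct and $k=d_{m'}-d_m$. Then, jointly in distribution,
$$2(T_m-T_{m'})\to\chi^2_k,\qquad AIC_{m'}-AIC_m\to 2k-\chi^2_k, \tag{1.3}$$
with the same $\chi^2_k$ in both places. The worse the larger fit is, the more AIC prefers it. This is the paradox of Shimizu(1978). Shibata(1995) hoped that bootstrapping would remove it, but proved instead that five bootstrap corrections are asymptotically equivalent to Takeuchi's criterion TIC. He left open whether a bootstrap estimate of a different kind could succeed. Leave-one-out cross-validation is also equivalent to these criteria (M. Stone(1977)). What we prove about AIC applies to all of them wherever the equivalences hold.

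Related failures to follow the realized loss were studied by Hall and Johnstone(1992) and by Bates, Hastie and Tibshirani(2024). For normal errors, Johnstone(1988) and Matsuda(2022) improved unbiased estimates of loss by shrinkage. Boisbunon et al.(2013) extended the interpretation of AIC as such an estimate to elliptical errors.

For the selection itself, the classical results point the other way. C. J. Stone(1981, 1982) established admissibility for rules of Akaike's type. Kempthorne(1984) proved that, with normal errors, *every* rule for choosing among least squares fits is admissible. This holds even when Stein's estimator beats least squares, so a better estimator need not yield a better selection rule. We know of no earlier rule that dominates AIC on a finite list of least squares fits.

In this paper we show that the paradox and the admissibility of AIC both depend on normality. Let $J\le\infty$ be the Fisher information of $F$ for location, and put
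$$\gamma=1/(\sigma^2J)\in[0,1].$$
Then $\gamma=1$ exactly when $F$ is normal. Throughout, $p$ is fixed, the design is regular, and moments are those of limit distributions.

Section 2 shows that an unbiased cure of the paradox exists exactly when $\gamma<1$, and that $\gamma$ is the best uniform factor by which the mean squared error of AIC can be reduced. Section 3 contains the main theorem. A single rule, which does not know $F$, dominates AIC for every non-normal $F$ on every list containing a correct model. Section 4 treats nested lists, where we obtain a dominating rule in closed form for $0<\gamma<1$ and determine the order of the minimax regret. The candidate fits are never altered. Only their evaluation and the choice among them change.

## 2 Estimation by Bootstrapping

**Assumption 1**

(i). The errors are i.i.d. with mean zero and variance $0<\sigma^2<\infty$.

(ii). The columns of $X$ are centred, $X^TX/n$ converges to a positive definite matrix, and the entries of $X$ are uniformly $o(\sqrt n)$.

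No density is assumed. If $F$ has an absolutely continuous density, write $\psi_F$ for minus its logarithmic derivative and $J=\mathrm E\psi_F(\epsilon_1)^2$. Otherwise $J=\infty$. When $J<\infty$, integration by parts gives $\mathrm E\,\epsilon_1\psi_F(\epsilon_1)=1$. Hence $\gamma\le1$, with equality only for normal $F$.

Let $U=X(X^TX)^{-1/2}$ have rows $u_i^T$, and put $b=U^T\mu$ and $\hat b=U^Ty$. Model $m$ has fitted mean $\bar y\mathbf 1+UP_{m,n}\hat b$, where $P_{m,n}$ projects onto the columns of $(X^TX)^{1/2}$ indexed by $m$. These projections converge to distinct projections $P_m$. Let $\hat\epsilon_i$ be the residuals from all $p$ regressors and $\hat\sigma^2$ their mean square. The fitted variance of model $m$ is
$$\hat\sigma_m^2=\hat\sigma^2+\|(I-P_{m,n})\hat b\|^2/n .$$

We need an adaptive estimate of $b$. Such estimates are due to C. J. Stone(1975) and Bickel(1982), and the penalized estimation of the score below follows Cox(1985). We include a short construction that covers every $F$ in Assumption 1.

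Enumerate the positive rationals as $\omega_1,\omega_2,\dots$, and define the $\ell^2$-valued function
$$e(t)=\Big(\frac{\cos\omega_jt}{2^j(1+\omega_j^2)},\ \frac{\sin\omega_jt}{2^j(1+\omega_j^2)}\Big)_{j\ge1}.$$
It is bounded together with its first two derivatives. Let $\hat C$ be the sample covariance operator of the $e(\hat\epsilon_i)$, and $\hat c$ the sample mean of the $e'(\hat\epsilon_i)$. With $\eta=\max_i\|u_i\|^{1/4}\to0$, put
$$\hat g=(\hat C+\eta I)^{-1}\hat c,\qquad \hat J=\langle\hat g,\hat c\rangle .$$
If $\hat\sigma^2\hat J\le1+\eta$, set $\tilde b=\hat b$ and $\hat\gamma=1$. Otherwise set
$$\tilde b=\hat b+\hat J^{-1}\sum_iu_i\langle\hat g,e(\hat\epsilon_i)\rangle,\qquad \hat\gamma=1/(\hat\sigma^2\hat J).$$
Below, $W$ and $W'$ are independent standard normal vectors in $\mathbb R^p$.

**Lemma 1**

Under Assumption 1, for any values of $\alpha$ and $\beta$, we have $\hat\gamma\to\gamma$ in probability and
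$$(\tilde b-b,\ \hat b-\tilde b)/\sigma\to(\sqrt\gamma\,W,\ \sqrt{1-\gamma}\,W')$$
in distribution. If $J<\infty$, then $\tilde b-b=J^{-1}\sum_iu_i\psi_F(\epsilon_i)+o_p(1)$. If $F$ is normal, then $\tilde b=\hat b$ and $\hat\gamma=1$ with probability tending to one.

**Proof**

Let $C$ and $c$ be the population versions of $\hat C$ and $\hat c$. Put $g_n=(C+\eta I)^{-1}c$ and $J_n=\langle g_n,c\rangle$. Writing $\psi_g=\langle g,e\rangle$, we have
$$J_n=\sup_g\{2\mathrm E\psi_g'(\epsilon_1)-\mathrm{Var}\,\psi_g(\epsilon_1)-\eta\|g\|^2\}.$$
If $J<\infty$, then $\mathrm E\psi_g'=\mathrm{Cov}(\psi_g,\psi_F)$, so $J_n\le J$. For every $F$, $J$ is the supremum of $(\mathrm E\psi')^2/\mathrm E\psi^2$ over compactly supported $C^1$ functions with $\mathrm E\psi^2>0$ (Huber(1981), Section 4.4). Any such $\psi$, together with its derivative, is a bounded pointwise limit of trigonometric polynomials with rational frequencies. To see this, extend it with period $2\pi N$, take Fejér means and let $N\to\infty$. Hence $J_n\to J$.

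We have $\hat\epsilon_i=\epsilon_i-\Delta_i$, where $\Delta_i=\bar\epsilon+u_i^TU^T\epsilon$ and $\sum\Delta_i^2=O_p(1)$. Thus $\hat C-C$ and $\hat c-c$ are $O_p(n^{-1/2})$. Since $n^{-1/2}\le\eta^4$ and $\|g_n\|=O(\eta^{-1})$,
$$\|\hat g-g_n\|+|\hat J-J_n|=O_p(\eta^2),\qquad \|\hat g/\hat J-g_n/J_n\|=O_p(\eta). \tag{2.1}$$
For normal $F$ this gives $\hat\sigma^2\hat J\le1+O_p(\eta^2)$, and all the assertions follow. For other $F$, it gives $\hat\sigma^2\hat J\to\sigma^2J>1$ in probability, so $\hat\gamma\to\gamma$.

Taylor's formula, with $\sum u_i=0$ and $\sum u_iu_i^T=I$, yields
$$\sum_iu_i\otimes e(\hat\epsilon_i)=\sum_iu_i\otimes\{e(\epsilon_i)-\mathrm Ee(\epsilon_1)\}-(U^T\epsilon)\otimes c+O_p(\eta^4).$$
Indeed, the second order term is bounded by a constant times $\eta^4\sum\Delta_i^2$. Replacing $e'(\epsilon_i)$ by $c$ in the first order term costs $O_p(n^{-1/2}+(\sum\|u_i\|^4)^{1/2})=O_p(\eta^4)$.

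Both main terms are $O_p(1)$. Therefore (2.1) gives
$$\tilde b-b=\sum_iu_i\rho_n(\epsilon_i)+o_p(1),\qquad \rho_n=(\psi_{g_n}-\mathrm E\psi_{g_n})/J_n .$$
Here $\mathrm E\rho_n'=1$ and $\mathrm E\rho_n^2\le1/J_n$. If $J=\infty$, the sum tends to zero. If $J<\infty$, then $\mathrm E(\rho_n-\psi_F/J)^2\le1/J_n-1/J\to0$. The variables $\psi_F(\epsilon_1)/J$ and $\epsilon_1-\psi_F(\epsilon_1)/J$ are uncorrelated, with variances $\gamma\sigma^2$ and $(1-\gamma)\sigma^2$. Lindeberg's theorem completes the proof. ∎

Now generate $y^*=\bar y\mathbf 1+U\tilde b+\epsilon^*$, where $\epsilon^*$ is resampled from the $\hat\epsilon_i$. Our estimate of $T_m$ is
$$\hat T_m=\mathrm E_*\log f(y^*,\hat\theta_m(y))-\hat\gamma d_m . \tag{2.2}$$
The fit is held fixed, and the resampling is centred away from it. The identity $\mathrm E_*\log f(y^*,\theta)=\log f(y,\theta)$, on which Shibata's equivalence theorem rests, therefore fails. When $\hat\gamma=1$ the identity returns, and $-2\hat T_m$ is AIC up to a constant.

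**Assumption 2**

The coefficient $\beta=\beta_n$ may depend on $n$, and each $\sqrt n\beta_{nj}$ has a limit in $[-\infty,\infty]$. A model is called *adequate* if it contains every $j$ for which this limit is infinite. The set $\mathcal M_0$ of adequate models in $\mathcal M$ is not empty.

For fixed $\beta$, adequate means correct. If $\mathcal M$ contains the full model, every sequence $\beta_n$ has a subsequence satisfying Assumption 2.

Write $b=b^0+\sigma h_n$, where $b^0$ comes from the coefficients with infinite limits. Then $h_n$ converges to some $h$, and $P_{m,n}b^0=b^0$ for adequate $m$. For inadequate $m$, $\|(I-P_{m,n})b^0\|\to\infty$. By a *local sequence* we mean the case $b=\sigma h$ with $h\in\mathbb R^p$ fixed, in which all models are adequate.

By Lemma 1, $S_n=(\tilde b-b^0)/\hat\sigma$ and $A_n=(\hat b-\tilde b)/\hat\sigma$ converge jointly to
$$S=h+\sqrt\gamma\,W,\qquad A=\sqrt{1-\gamma}\,W'.$$
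We put $Z_n=S_n+A_n$ and $Z=S+A\sim N(h,I)$.

**Lemma 2**

Under Assumptions 1 and 2, subtract from each of $-2T_m$, $-2\hat T_m$ and $AIC_m$ a suitable term common to all models. For adequate $m$, the results converge, jointly with $(S_n,A_n)$, to
$$L_m=\|P_mZ-h\|^2,\qquad \hat L_m=\|P_mZ-S\|^2+2\gamma d_m,\qquad \|P_mZ-Z\|^2+2d_m$$
respectively. For inadequate $m$, they tend to infinity in probability.

**Proof**

Apart from the penalties, each quantity has the form
$$n\log(2\pi\hat\sigma_m^2)+(nv+\|P_{m,n}\hat b-b'\|^2)/\hat\sigma_m^2,$$
where $(v,b')$ is $(\sigma^2+\bar\epsilon^2,b)$, $(\hat\sigma^2,\tilde b)$ or $(\hat\sigma^2,\hat b)$. In each case $v/\hat\sigma^2\to1$ and $b'-\hat b=O_p(1)$. Subtract $n\log(2\pi\hat\sigma^2)+nv/\hat\sigma^2$. With $x=\hat\sigma_m^2/\hat\sigma^2$, what remains is
$$n\{\log x-(v/\hat\sigma^2)(1-1/x)\}+\|P_{m,n}\hat b-b'\|^2/\hat\sigma_m^2 .$$
For adequate $m$ we have $x=1+O_p(1/n)$, so the first term is $o_p(1)$ and the limits follow. For inadequate $m$, put $\rho=\|(I-P_{m,n})\hat b\|^2\to\infty$. Since $\log x\ge1-1/x=\rho/(n\hat\sigma_m^2)$, the expression is at least $(1-o_p(1))\rho/(\hat\sigma^2+\rho/n)\to\infty$. ∎

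We write $L_{m,n}$ for $-2T_m$ after this subtraction. For distinct adequate models $m$ and $m'$, put
$$D_n=2(T_m-T_{m'}),\qquad \hat D_n=2(\hat T_m-\hat T_{m'}),\qquad B_n=P_{m',n}-P_{m,n}\to B .$$

**Theorem 1**

Under Assumptions 1 and 2, $(D_n,\hat D_n)$ converges in distribution to a pair $(D,\hat D)$ with the following properties.

(i). $\mathrm E(\hat D-D)=0$ and
$$\mathrm E(\hat D-D)^2=4\gamma\{\|Bh\|^2+(1+\gamma)\mathrm{tr}B^2\}\le\gamma\,r(h),$$
where $r(h)=4\|Bh\|^2+8\,\mathrm{tr}B^2$ is the corresponding mean squared error of $AIC_{m'}-AIC_m$.

(ii). $\mathrm{Cov}(\hat D,D)=2(1-2\gamma)\mathrm{tr}B^2$. When $Bh=0$, the correlation is
$$\frac{1-2\gamma}{\sqrt{\gamma^2+(1-\gamma)^2}} . \tag{2.3}$$

(iii). If $F$ is not normal, the limit of
$$\hat D_n+\frac{\hat\gamma^2}{(1-\hat\gamma)^2}\{A_n^TB_nA_n-(1-\hat\gamma)\mathrm{tr}B_n\}$$
is unbiased for $D$ and has covariance $2(1-\gamma)^2\mathrm{tr}B^2>0$ with $D$, for every $h$.

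**Proof**

By Lemma 2,
$$D=(Z-h)^TB(Z-h)-h^TBh,\qquad \hat D=A^TBA-S^TBS+2\gamma\,\mathrm{tr}B .$$
Hence
$$\hat D-D=-2\{\sqrt\gamma\,W^TBh+\gamma(W^TBW-\mathrm{tr}B)+\sqrt\gamma\,W^TBA\}.$$
The three terms are centred and uncorrelated, which gives (i). The calculation for AIC is the same with $\gamma=1$. Parts (ii) and (iii) follow from
$$\mathrm{Cov}(A^TBA,D)=2(1-\gamma)^2\mathrm{tr}B^2,\qquad \mathrm{Cov}(S^TBS,D)=2\gamma^2\mathrm{tr}B^2,$$
and $\mathrm{Var}(W^TBW)=2\,\mathrm{tr}B^2$. ∎

**Example 1**

For Laplace errors and for $t_3$ errors, $\gamma=1/2$. The negative correlation disappears, and the mean squared error is at most half that of AIC. For centred gamma errors of shape $3$, $\gamma=1/3$ and (2.3) equals $1/\sqrt5$. For uniform, centred exponential or discrete errors, $\gamma=0$ and (2.3) equals $1$.

The modification in (iii) is needed only for $\gamma\ge1/2$. It adds $2\gamma^4\mathrm{tr}B^2/(1-\gamma)^2$ to the mean squared error, so it is expensive near the normal distribution.

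In the converse results, competitors may be randomized and may know $F$ and $\alpha$.

**Lemma 3**

Suppose that Assumption 1 holds and $J<\infty$. Let $\xi_n$ be statistics with values in a compact metric space. Along some subsequence, $(\xi_n,S_n,A_n)\to(\xi,S,A)$ in distribution under every local sequence. The conditional distribution of $\xi$ given $(S,A)$ does not depend on $h$.

**Proof**

Choose a subsequence that converges under $h=0$. Finite Fisher information and $\max_i\|u_i\|\to0$ imply that the log likelihood ratio of $h$ to $0$ is
$$\sigma h^T\sum_iu_i\psi_F(\epsilon_i)-\sigma^2J\|h\|^2/2+o_p(1)$$
under $h=0$ (Hájek and Šidák(1967), Section VI.2). By Lemma 1, this equals $(h^TS_n-\|h\|^2/2)/\gamma+o_p(1)$. Le Cam's third lemma (van der Vaart(1998), Theorem 6.6) shows that the limit under $h$ exists and has density $\exp\{(h^TS-\|h\|^2/2)/\gamma\}$ with respect to the limit under $0$. This density involves $S$ only. ∎

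To allow for competitors that do not converge, write
$$\bar{\mathrm E}\,\xi_n=\lim_{c\to\infty}\limsup_{n\to\infty}\mathrm E\min(|\xi_n|,c).$$
This equals $\mathrm E|\xi|$ if $\xi_n\to\xi$ in distribution.

**Theorem 2**

Suppose that Assumption 1 holds. Let $\delta_n$ be any estimates of $D_n$, and consider local sequences.

(i). $\sup_h\bar{\mathrm E}_h(\delta_n-D_n)^2/r(h)\ge\gamma$.

(ii). Let $F$ be normal, $m\subset m'$ and $k=d_{m'}-d_m$. Suppose that, for every $h$, $(\delta_n,D_n)\to(\delta,D)$ in distribution with $\mathrm E_h\delta^2<\infty$.

- If $\delta$ is unbiased for all $h$, then $\mathrm{Cov}_h(\delta,D)=-2k$ for all $h$.
- If $\mathrm{Cov}_h(\delta,D)\ge0$ for all $h$, then $\max_{\|h\|=\rho}\mathrm E_h(\delta-D)\ge\rho^2+\mathrm E_0\delta-k$ for all $\rho>0$.

**Proof**

For (i), we may assume $\gamma>0$. Apply Lemma 3 on the extended real line. The limit $\delta$ satisfies $\mathrm E_h(\delta-D)^2\le\bar{\mathrm E}_h(\delta_n-D_n)^2$. Give $h$ the prior $N(0,\tau I)$. Its posterior covariance given $(\delta,S,A)$ is $\gamma\tau(\gamma+\tau)^{-1}I$. Since $D=Z^TBZ-2h^TBZ$, the prior mean of $\mathrm E_h(\delta-D)^2$ is at least
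$$4\gamma\tau(\gamma+\tau)^{-1}(1+\tau)\,\mathrm{tr}B^2 .$$
The prior mean of $r(h)$ is $4(\tau+2)\mathrm{tr}B^2$. Let $\tau\to\infty$.

For (ii), we have $A=0$. By Lemma 3, $M(h)=\mathrm E_h\delta$ is the mean under $N(h,I)$ of a fixed square integrable function of $Z$. Differentiating the normal density twice gives
$$\mathrm{tr}\{B\nabla^2M(h)\}=\mathrm E_h[\delta\{(Z-h)^TB(Z-h)-k\}]=\mathrm{Cov}_h(\delta,D). \tag{2.4}$$
Here $B$ is a projection of rank $k$, and $\mathrm E_hD=k-\|Bh\|^2$. This proves the first assertion. If (2.4) is nonnegative, then $M$ is subharmonic on the range of $B$. Its average over the sphere of radius $\rho$ in that space is therefore at least $M(0)$, while $\mathrm E_hD=k-\rho^2$ on that sphere. ∎

Theorems 1(iii) and 2(ii) answer Shibata's question in the regression case. An estimate that is unbiased and positively correlated with the target under all local sequences exists if and only if the errors are not normal.

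## 3 Selection by Bootstrapping

We define the risk of a selection rule $\hat m$ as $R(\hat m)=\bar{\mathrm E}\,L_{\hat m,n}$. A more accurate estimate of the $T_m$ need not give a smaller risk at every parameter value, so a further idea is required.

We resample the least squares coefficient with the adaptive estimate held fixed:
$$\hat b^*=\tilde b+\hat\sigma\sqrt{1-\hat\gamma}\;W^*,\qquad W^*\sim N(0,I).$$
Let $m^*$ minimize $\|(I-P_{m,n})\hat b^*\|^2+2\hat\sigma^2d_m$. This is the choice made by AIC, in its $C_p$ form, for the resampled coefficient. Put
$$\Phi_n(\lambda)=\mathrm E_*\Big\{\|P_{m^*,n}\hat b^*-\lambda\|^2-\min_{m\in\mathcal M}\|P_{m,n}\hat b^*-\lambda\|^2\Big\}. \tag{3.1}$$
This is the bootstrap regret of AIC if the true coefficient were $\lambda$. It is convex, because the integrand is a maximum of affine functions of $\lambda$. Let $\hat\lambda$ be its minimizer of smallest norm, and select
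$$\hat m_B=\arg\min_{m\in\mathcal M}\|P_{m,n}\hat b-\hat\lambda\|^2 . \tag{3.2}$$
If $\hat\gamma=1$, let $\hat m_B$ be the choice $\hat m_{AIC}$ of AIC. Ties are broken in a fixed order.

In words, we find the truth most favourable to AIC and then choose the fit that is best for that truth. Choosing the fit nearest to a reference value goes back to Lindley(1968). Improving a procedure while matching its conditional first moments is familiar from complete class theorems for tests (Matthes and Truax(1967)). The next lemma combines the two ideas.

**Lemma 4**

Let $P_m$ be finitely many distinct orthogonal projections of ranks $d_m$, and let $Z\sim N(s,\tau I)$ with $\tau>0$. Let $a(z)$ minimize $\|z-P_mz\|^2+2d_m$, and let $m_\lambda(z)$ minimize $\|P_mz-\lambda\|^2$. Put
$$\Phi(\lambda)=\mathrm E\{\|P_{a(Z)}Z-\lambda\|^2-\|P_{m_\lambda(Z)}Z-\lambda\|^2\}.$$

(i). $\Phi$ is invariant under shifts by $K=\{u: P_mu\text{ is the same for all }m\}$, and it is coercive on $K^\perp$. In particular, it has a minimizer.

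(ii). For any minimizer $\lambda$ and every $h\in\mathbb R^p$,
$$\mathrm E\|P_{a(Z)}Z-h\|^2-\mathrm E\|P_{m_\lambda(Z)}Z-h\|^2=\min\Phi .$$

(iii). If there are at least two projections, then $\min\Phi>0$.

**Proof**

The invariance is immediate. Also $\Phi(u)\ge2N(u)-\mathrm E\|Z\|^2$, where
$$N(u)=\mathrm E\max_mu^T(P_m-P_{a(Z)})Z\ge0$$
is continuous and positively homogeneous. If $N(u)=0$, then $a(z)$ maximizes $u^TP_mz$ for almost every $z$. Since $a(-z)=a(z)$, it also minimizes this quantity, and so $u\in K$. This proves (i).

For each $\lambda$, ties in the definition of $m_\lambda$ lie in zero sets of nonzero polynomials. Hence $\Phi$ is differentiable, with gradient $2\mathrm E(P_{m_\lambda(Z)}-P_{a(Z)})Z$. At a minimizer this vanishes, so the left side in (ii) does not depend on $h$. Taking $h=\lambda$ proves (ii).

For (iii), fix a minimizer $\lambda$ and a point $z$ at which the $\|P_mz\|$ are all distinct. For large $t$, in a neighbourhood of $tz$, the rule $a$ picks the longest projection while $m_\lambda$ picks the shortest, without ties. The integrand of $\Phi(\lambda)$ is positive there and nonnegative elsewhere. ∎

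The last step is the paradox (1.3) in another form. On extreme data, AIC picks the longest fit, although the shortest is closest to the truth.

**Theorem 3**

Suppose that Assumption 1 holds.

(i). Under Assumption 2, $R(\hat m_B)\le R(\hat m_{AIC})$. The inequality is strict whenever $F$ is not normal and at least two models are adequate.

(ii). Let $F$ be normal. If a rule satisfies $R(\hat m)\le R(\hat m_{AIC})$ for every local sequence, then equality holds for every local sequence.

Consequently, on every list of two or more models, AIC is locally asymptotically admissible if and only if $F$ is normal.

**Proof**

We first prove (i). For normal $F$, the two rules agree with probability tending to one. So let $\gamma<1$.

Let $\Phi^s$, $a$ and $m_\lambda$ be as in Lemma 4 for the list $\mathcal M_0$, with mean $s$ and $\tau=1-\gamma$. Let $\lambda(s)$ be the minimizer of $\Phi^s$ of smallest norm. It is measurable in $s$, being the limit as $\varepsilon\downarrow0$ of the minimizers of $\Phi^s(\lambda)+\varepsilon\|\lambda\|^2$.

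By Lemma 2, the loss of AIC converges in distribution to $L_{a(Z)}$. We shall show that the loss of $\hat m_B$ converges to $L_m$ evaluated at $m=m_{\lambda(S)}(Z)$. Given $S$, we have $Z\sim N(S,(1-\gamma)I)$. Lemma 4 then yields
$$R(\hat m_{AIC})-R(\hat m_B)=\mathrm E\min_\lambda\Phi^S(\lambda), \tag{3.3}$$
which proves (i).

By Skorokhod's theorem, we may assume that $(S_n,A_n,\hat\gamma,\hat\sigma)$ converges almost surely. Fix an outcome, and abbreviate $\Phi=\Phi^S$ and $\lambda=\lambda(S)$. Shift all coefficients by $b^0$ and divide them by $\hat\sigma$, keeping the names $\Phi_n$ and $\hat\lambda$. In these coordinates, model $m$ maps a coefficient $z$ to
$$f_{m,n}(z)=P_{m,n}z-r_{m,n},$$
where $r_{m,n}=0$ for adequate $m$ and $\|r_{m,n}\|\to\infty$ otherwise. The bootstrap distribution of $z$ is $N(S_n,(1-\hat\gamma)I)$. Write $a_n(z)$ for $m^*$, and $m_n(z)$ for the minimizer of $\|f_{m,n}(z)-\hat\lambda\|$. Thus $\hat m_B=m_n(Z_n)$.

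*Step 1: $\min\Phi_n\to\min\Phi$.* For almost every $z$, we have $a_n(z)=a(z)$ for large $n$. Comparison with an adequate model gives $\|z-f_{a_n(z),n}(z)\|^2\le\|z\|^2+2p$. Hence $\Phi_n\to\Phi$ pointwise by dominated convergence, and $\limsup\min\Phi_n\le\min\Phi$.

Define $\Psi_n$ like $\Phi_n$, but take the minimum over $\mathcal M_0$ only and integrate only over $\{a_n\in\mathcal M_0\}$. Then $\Psi_n\le\Phi_n$, the function $\Psi_n$ is convex, and $\Psi_n\to\Phi$ pointwise. It is invariant under the space $K_n$ formed as in Lemma 4 from the $P_{m,n}$, $m\in\mathcal M_0$.

The space $K_n$ is the sum of the range of $P_{\cap m,n}$ and the kernel of $P_{\cup m,n}$, where the intersection and union are over $\mathcal M_0$. So $K_n\to K$, and $K_n+K^\perp=\mathbb R^p$ for large $n$. The infimum of $\Psi_n$ may therefore be taken over $K^\perp$. On this space, the convex functions $\Psi_n$ converge locally uniformly to a coercive function, so their infima converge to $\min\Phi$. This proves Step 1.

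*Step 2: $m_n\to m_\lambda$ in Lebesgue measure on bounded sets.* Apply Lemma 4(ii) to the $P_{m,n}$, $m\in\mathcal M$, taking for $h$ the point whose shifted coordinates are $\lambda$. This gives
$$\mathrm E_*\Big\{\|f_{m_n(z),n}(z)-\lambda\|^2-\min_m\|f_{m,n}(z)-\lambda\|^2\Big\}=\Phi_n(\lambda)-\min\Phi_n\to0 .$$
For almost every $z$, each choice other than $m_\lambda(z)$ makes the integrand eventually exceed a positive number. This proves Step 2.

*Step 3: $m_n(Z_n)=m_\lambda(Z)$ for large $n$.* Given $S$, the vector $Z$ has a density. We may therefore assume that $m=m_\lambda(Z)$ is the unique minimizer, and that the $\|P_lZ\|$, $l\in\mathcal M$, are distinct. Suppose that $m_n(Z_n)=l\ne m$ along a subsequence. Consider
$$Q_n(z)=\|f_{l,n}(z)-\hat\lambda\|^2-\|f_{m,n}(z)-\hat\lambda\|^2=z^T(P_{l,n}-P_{m,n})z+v_n^Tz+w_n .$$
Along a further subsequence, $Q_n/(1+\|v_n\|+|w_n|)$ converges to a nonzero polynomial $Q$. We have $Q(Z)\le0$, and Step 2 gives $Q\ge0$ near $Z$. Thus $Z$ is a local minimum of $Q$ with value zero.

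A nonzero affine function has no such point. The quadratic part of $Q$ is therefore a positive multiple of $P_l-P_m$, and it must be nonnegative definite. Hence $l\supset m$, so $l$ is adequate and $w_n=0$. The equations $Q(Z)=0$ and $Z^T\nabla Q(Z)=0$ now give $Z^T(P_l-P_m)Z=0$, a contradiction. Step 3 and Lemma 2 establish (3.3).

Part (ii) is the asymptotic form of Kempthorne's theorem. By Lemma 3, the rule has a subsequential limit $\xi$ that is a randomized function of $Z$, and
$$\mathrm E_hL_\xi\le R(\hat m)\le\mathrm E_hL_{a(Z)} .$$
Give $h$ the prior $N(0,I)$, and note that
$$L_m=\|h\|^2-Z^TP_m(2h-Z). \tag{3.4}$$
Under this prior, $2h-Z$ is centred and independent of $Z$. Hence both $\mathrm E_hL_\xi$ and $\mathrm E_hL_{a(Z)}$ have prior mean $p$. They are continuous in $h$, so they agree everywhere. ∎

## 4 Selection among Nested Models

In this section the list is totally ordered by inclusion. Averaging the resampled $C_p$ of Section 3 gives, up to a constant,
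$$\|(I-P_{m,n})\tilde b\|^2+(1+\hat\gamma)\hat\sigma^2d_m . \tag{4.1}$$
Let $\hat m_C$ minimize (4.1), and let $\hat m_T$ maximize the estimate (2.2).

We analyse both rules by Gaussian integration by parts with boundary terms, a device used for degrees of freedom by Mikkelsen and Hansen(2018) and Tibshirani and Rosset(2019). Let $\gamma>0$, and number the adequate models in increasing order. Both rules discard inadequate models with probability tending to one. In the limit, they select the maximizer $\hat m$ of
$$Y_m=\|P_mS\|^2-\nu\|P_mA\|^2-cd_m ,$$
where $(\nu,c)=(0,1+\gamma)$ for $\hat m_C$ and $(\nu,c)=(1,2\gamma)$ for $\hat m_T$.

For a pair $j<l$, put
$$B=P_l-P_j,\qquad k=d_l-d_j,\qquad \zeta=(S-h)^TBS .$$
Let $\mathcal F_{jl}$ be the set of values of $\omega=(W,W')$ at which $Y_j=Y_l$ exceeds all the other $Y_i$. On this face $\|BS\|^2\ge ck$, so the gradient of $Y_l-Y_j$ is bounded away from zero. Triple ties have codimension two, since successive differences depend on orthogonal blocks of coordinates. For a quantity $g$ depending on the pair, define
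$$H[g]=\sum_{j<l}\int_{\mathcal F_{jl}}\frac{g\,\varphi}{\|\nabla(Y_l-Y_j)\|},$$
where $\varphi$ is the standard normal density and the integrals are with respect to surface measure.

For polynomial vector fields $v_m$, the divergence theorem on each selection region gives
$$\mathrm E(\omega^Tv_{\hat m}-\mathrm{div}\,v_{\hat m})=H[(v_l-v_j)^T\nabla(Y_l-Y_j)].$$
The choices $(P_mW,0)$, $(0,P_mW')$ and $(\sqrt\gamma P_mS,0)$ yield
$$\mathrm E(\|P_{\hat m}W\|^2-d_{\hat m})=2H[\zeta], \tag{4.2}$$
$$\mathrm E(\|P_{\hat m}W'\|^2-d_{\hat m})=-2\nu H[\|BA\|^2], \tag{4.3}$$
$$\mathrm E\{(S-h)^TP_{\hat m}S-\gamma d_{\hat m}\}=2\gamma H[\|BS\|^2]. \tag{4.4}$$

**Theorem 4**

Suppose that Assumptions 1 and 2 hold, the list is nested, at least two models are adequate, and $0<\gamma<1$. Then $R(\hat m_C)<R(\hat m_{AIC})$.

**Proof**

Put $t=\sqrt\gamma$, and regard the limiting risk as a function $R(t)$ on $(0,1]$. Then $R(1)$ is the risk of AIC. The limiting rule does not involve $A$, so $R(t)=\mathrm E\ell_{\hat m}$, where
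$$\ell_m=\|(I-P_m)h\|^2+t^2\|P_mW\|^2+(1-t^2)d_m .$$
Differentiating both the integrands and the moving boundaries of the selection regions gives
$$R'(t)=2t\,\mathrm E(\|P_{\hat m}W\|^2-d_{\hat m})+H[(\ell_l-\ell_j)\,\partial_t(Y_l-Y_j)].$$
We have $\partial_t(Y_l-Y_j)=2(\zeta-t^2k)/t$. Also
$$\ell_l-\ell_j=2\zeta-\|BS\|^2+(1-t^2)k,$$
which equals $2(\zeta-t^2k)$ on the face, where $\|BS\|^2=(1+t^2)k$. By (4.2),
$$R'(t)=\frac4tH\big[(\zeta-t^2k)^2+t^2\zeta\big]=\frac4tH\Big[\big(\zeta-t^2k+\tfrac12t^2\big)^2+t^4\big(k-\tfrac14\big)\Big].$$
Each model is selected on a nonempty open set, so some face has positive area. Since $k\ge1$, it follows that $R'(t)>0$. ∎

**Example 2**

Take one irrelevant regressor and Laplace errors. AIC includes the regressor with limiting probability $0.157$, and its risk is $P(\chi_3^2>2)=0.572$. For (4.1), the probability is $0.083$ and the risk is $\{P(\chi^2_3>3)+P(\chi^2_1>3)\}/2=0.237$.

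We finally measure how closely a rule can approach the fit with the largest realized target. Define the regret
$$\mathrm{Reg}(\hat m)=\bar{\mathrm E}\,\{2(\max_mT_m-T_{\hat m})\}.$$

**Theorem 5**

Suppose that Assumption 1 holds and the list is nested. Put $q=\max_md_m-\min_md_m$.

(i). Under Assumption 2, $\mathrm{Reg}(\hat m_T)\le C\gamma\sqrt q$, where $C$ is an absolute constant.

(ii). For every rule, the supremum of the regret over local sequences is at least $\gamma\sqrt q/\pi$. For AIC it is at least $2\sqrt q/\pi$.

**Proof**

If $\gamma=0$, then $\hat L_m=L_m$ in Lemma 2, and (i) follows. Let $\gamma>0$. Only differences between models matter, so we subtract the smallest adequate projection and its rank from all the $P_m$ and $d_m$. Then $0\le d_m\le q$, and Doob's inequality gives
$$\Gamma=\mathrm E\max_m\big|\|P_mW\|^2-d_m\big|\le2\sqrt{2q}.$$

Put $N=Z-h$ and $G_m=\|P_mh\|^2-\|P_mN\|^2$, which is $-L_m$ up to a common term. Let $o$ maximize $G_m$. We have
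$$Y_m-G_m=2\{(S-h)^TP_mZ-\gamma d_m\},\qquad G_o-G_{\hat m}\le(Y_{\hat m}-G_{\hat m})-(Y_o-G_o).$$
Since $\mathrm E(S-h\mid N)=\gamma N$ and $o$ is an even function of $N$,
$$\mathrm E(Y_o-G_o)=2\gamma\,\mathrm E(\|P_oN\|^2-d_o)\ge-2\gamma\Gamma .$$
Since $\hat m$ is even in $A$, we may replace $Z$ by $S$ in $\mathrm E(Y_{\hat m}-G_{\hat m})$. On the faces $\|BS\|^2=\|BA\|^2+2\gamma k$, so (4.4) gives
$$\mathrm E(Y_{\hat m}-G_{\hat m})=4\gamma H[\|BA\|^2+2\gamma k].$$
By (4.2) and (4.3), both $H[\zeta]$ and $H[\|BA\|^2]$ are at most $\Gamma/2$. Put $H_0=H[(\gamma k-\|BA\|^2-2\zeta)_+]$. Then $H[\gamma k]\le3\Gamma/2+H_0$, and therefore
$$\mathrm{Reg}(\hat m_T)\le\gamma(16\Gamma+8H_0). \tag{4.5}$$

It remains to bound $H_0$ by an absolute constant. The face $\mathcal F_{jl}$ lies in the event
$$E_{jl}=\{Y_j>Y_i\text{ for all }i<j,\ \ Y_l>Y_i\text{ for all }i>l\},$$
which is independent of $(BW,BW')$. Identify the range of $B$ with $\mathbb R^k$, and put
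$$x=BS/\sqrt\gamma,\qquad \vartheta=Bh/\sqrt\gamma,\qquad \rho^2=2k+\|BA\|^2/\gamma .$$
Then $Y_l-Y_j=\gamma(\|x\|^2-\rho^2)$. Integrating first in $x$, we see that the pair contributes to $H_0$ at most $P(E_{jl})$ times the mean of
$$\frac1{2\rho}\int_{\|x\|=\rho}\{3k-\rho^2-2x^T(x-\vartheta)\}_+\,\varphi(x-\vartheta). \tag{4.6}$$

We use $u_+\le10\exp(u/10)$ and the identity
$$\exp\{-x^T(x-\vartheta)/5\}\,\varphi(x-\vartheta)=\exp(0.02\|x\|^2)\,\varphi(1.2x-\vartheta).$$
By the divergence theorem, the integral of $\varphi$ over any sphere of radius $\rho'\ge\sqrt k$ is at most $k/\rho'+\sqrt k\le2\sqrt k$. Since $\rho^2\ge2k$ and $\log1.2>0.18$, the quantity (4.6) is at most
$$\frac5\rho\exp(0.3k-0.08\rho^2)\,(1.2)^{1-k}\,2\sqrt k\le9\exp(-k/25).$$
On $E_{jl}$ we have $j\le\hat m\le l$. For a given $k$, at most $k+1$ of these events can therefore occur together. Hence
$$H_0\le9\sum_{k\ge1}(k+1)\exp(-k/25)<\infty,$$
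and (4.5) proves (i).

For (ii), give $h$ the prior $N(0,I)$ and use (3.4). The vectors $Z$ and $2h-Z$ are independent $N(0,2I)$. With $w=\mathrm E\max_mW^TP_mW'$, the prior mean of $\min_mL_m$ is thus $p-2w$. AIC depends on $Z$ alone, so its prior mean loss is $p$ and its prior mean regret is $2w$.

For a general rule, we may assume $\gamma>0$ and apply Lemma 3. The vector
$$\mathrm E(2h-Z\mid S,A)=2S/(1+\gamma)-Z$$
is centred normal, independent of $Z$, and has covariance $2(1-\gamma)(1+\gamma)^{-1}I$. The prior mean regret of the limiting rule is therefore at least
$$2w\Big(1-\sqrt{\frac{1-\gamma}{1+\gamma}}\Big)\ge\gamma w .$$
Keeping only the smallest and the largest model gives $w\ge\mathrm E(\chi^2_q)^{1/2}/\sqrt{2\pi}\ge\sqrt q/\pi$. ∎

To conclude, in the regression (1.2) with $p$ fixed, the normal distribution is the only error distribution for which the paradox has no unbiased cure and the selection by AIC cannot be uniformly improved. For every other distribution, the residuals carry information about the realized error of least squares, and a suitably centred bootstrap recovers it.

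The guarantees belong to different procedures. The rule $\hat m_B$ dominates AIC on all lists, and $\hat m_C$ does so on nested lists when $0<\gamma<1$. The rule $\hat m_T$ attains the minimax order of regret on nested lists, but we have not proved that it dominates AIC at every $h$. That question remains open, as do the extensions to a growing number of regressors and to errors that are not identically distributed.
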